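\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cK}{\mathcal K}
\newcommand{\cX}{\mathcal X}
\newcommand{\cG}{\mathcal G}
\newcommand{\one}{\underline 1}
\newcommand{\zero}{\underline 0}
\newcommand{\eps}{\varepsilon}

\title[Envelopes and extreme points of supermodular quasi-copulas]{Supermodular quasi-copulas are envelopes of copulas and, from dimension three on, typically indecomposable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Between the $d$-variate copulas and quasi-copulas lie the classes of $k$-increasing quasi-copulas, the case $k=2$ being the supermodular one. We ask whether their members can be built from simpler objects, either as mixtures or as envelopes.

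For $2\le k<d$ we prove that a typical member, in the sense of Baire, is not a mixture of other grounded $k$-increasing functions of total mass one, even when the components may have arbitrary margins. In particular the extreme points, whose study was proposed by Omladi\v c, Vuk and Zalar, are dense. In the same range of $k$, the independence copula is the midpoint of two such extreme points. So is every member that is smooth with positive mixed derivatives of order $k$ in the open cube. We deduce that for $d\ge3$ every family of test functions generating the supermodular order approximates all continuous supermodular functions on compact sets, up to positive factors and sums of univariate functions.

Envelopes behave in the opposite way. For $2\le k\le d$, a quasi-copula is $k$-increasing if and only if, for any $k-1$ tracks, some copula lies above it and touches it at all coordinatewise minima of points taken one from each track. Hence every supermodular quasi-copula is a pointwise minimum of copulas.
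\end{abstract}

\maketitle

\section{Introduction}

By Sklar's theorem \cite{Sklar}, copulas describe every possible dependence between random variables \cite{DS}. When the dependence is only partly known one passes to pointwise bounds, and these are in general only quasi-copulas. A quasi-copula may give negative volume to a box, so it has no direct probabilistic meaning. Arias-Garc\'ia, Mesiar and De Baets \cite{AMB} connected the two notions by the classes of $k$-increasing quasi-copulas. They begin with all quasi-copulas ($k=1$), continue with the supermodular ones ($k=2$) and end with copulas ($k=d$).

Omladi\v c, Vuk and Zalar \cite{OVZ} recently computed the largest negative and positive box volumes in these classes. Their linear programs can be solved because, after symmetrization, the cone of $k$-increasing vertex values has a short list of generators. They end by asking for the extreme points of the full classes. At both ends of the hierarchy there are simple building blocks: a copula is a mixture of distribution functions of point masses, and a quasi-copula is a mixture of the indicators of its upper level sets. One may hope for a similar representation in between.

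We show that there is none. For $2\le k<d$, a typical $k$-increasing quasi-copula is not a sum of two non-proportional grounded $k$-increasing functions. This is much stronger than being an extreme point. Extreme copulas are also dense, since shuffles of the minimum copula are \cite{DS}, but they are extreme only because the margins are fixed. The closest earlier results we know of are those of Johansen \cite{Joh} and Bronshtein \cite{Bro} on the density of extremal convex functions of several variables. For set functions, Nguyen \cite{Ngu} showed that connected matroids give extreme rays of the polymatroid cone. Our proof is analytic. It uses oscillating perturbations as in compensated compactness \cite{Tar}, the Baire category method for differential inclusions \cite{DM}, and the bracket condition of Chow \cite{Chow}.

The result has a consequence for the supermodular order. In dimension two this order is generated by the indicators of quadrants \cite{Tch}. M\"uller and Scarsini \cite{MS} showed that in dimension three the indicators of orthants do not suffice. We prove that from dimension three on a generating family must be dense among all continuous supermodular functions, up to the obvious normalizations.

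The second way to give meaning to a quasi-copula is to exhibit it as an envelope of copulas. Every bivariate quasi-copula is both an infimum and a supremum of copulas \cite{NU}, but this fails for $d\ge3$ \cite{FNU}; see \cite{OS22} for the resulting completion of the set of copulas. In general a quasi-copula is a supremum of supermodular ones \cite{AB} and a supremum of infima of copulas \cite{OS24}. It also agrees with a copula on any given track. This was the original definition \cite{ANS}; see \cite{GQRS,CT} and the recent proof in \cite{Ans}. We prove that this copula can always be chosen \emph{above} the quasi-copula exactly in the supermodular case, and we give a characterization of the same kind for every $k\ge2$. This is an analogue of Shapley's theorem on the core of a convex game \cite{Sha}, in which all univariate margins must be preserved as well.

The paper is organized in the following way. Section~\ref{sec:main} contains the notation and the main results (Theorems~\ref{thm:main}--\ref{thm:envelope}), together with a criterion for extreme points (Proposition~\ref{prop:criterion}). Section~\ref{sec:towards} constructs the perturbations on which Theorem~\ref{thm:main} rests (Proposition~\ref{prop:dense}) and proves an inequality needed for Theorem~\ref{thm:envelope}. The proofs are completed in Section~\ref{sec:proofs}, and Section~\ref{sec:concluding} lists some open questions.

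\section{Statements of the main theorems}\label{sec:main}

In this section we fix the notation and state the results. Theorems~\ref{thm:main} and \ref{thm:generator} concern mixtures, and Theorem~\ref{thm:envelope} concerns envelopes. Table~\ref{table} compares the classes.

Let $d\ge2$, $I=[0,1]$ and $[d]=\{1,\dots,d\}$. We write $\zero$ and $\one$ for the least and the greatest point of $I^d$, $u\wedge v$ for the coordinatewise minimum, and $\|\cdot\|$ for the uniform norm. For $A\subseteq[d]$, an \emph{$A$-box} is a set
\[
S=\prod_{i\in A}[a_i,b_i]\times\prod_{i\notin A}\{c_i\},\qquad a_i<b_i .
\]
Its \emph{$F$-volume} $V_F(S)$ is the sum of the values $\pm F(z)$ over its vertices $z$. The sign is negative exactly when $z_i=a_i$ for an odd number of $i\in A$. A function $F$ is
\begin{itemize}
\item \emph{$k$-increasing} if $V_F(S)\ge0$ for all $A$-boxes with $|A|=k$, and \emph{supermodular} if it is $2$-increasing;
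\item \emph{grounded} if $F(u)=0$ whenever some $u_i=0$;
\item \emph{additive} if it is a sum of univariate functions.
\end{itemize}
It has \emph{uniform margins} if $F(1,\dots,1,u_i,1,\dots,1)=u_i$ for all $i$. A \emph{quasi-copula} is a grounded function on $I^d$ with uniform margins that is nondecreasing and $1$-Lipschitz in each variable.

Let $\cK_{d,k}$ be the cone of all grounded $k$-increasing functions $I^d\to\RR$, with no continuity assumed. Let $\cQ_{d,k}$ be the set of $k$-increasing quasi-copulas. It is convex and compact in the uniform norm, and $\cQ_{d,d}$ is the set of copulas.

Replacing a factor $\{c_i\}$ by $[0,c_i]$ does not change the volume of a box under a grounded function. Hence every $F\in\cK_{d,k}$ is nonnegative and $j$-increasing for all $j\le k$. If $k\ge2$, an increment of $F$ in one variable is nondecreasing in the other variables, so it is bounded by the increment of the margin. Therefore
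\begin{equation}\label{eq:section}
\cQ_{d,k}=\{F\in\cK_{d,k}\colon F\text{ has uniform margins}\}\qquad(k\ge2).
\end{equation}

A \emph{summand} of $Q\in\cQ_{d,k}$ is a function $H$ such that $H$ and $Q-H$ both belong to $\cK_{d,k}$. We call $Q$ \emph{indecomposable} if all its summands are multiples of $Q$. An indecomposable $Q$ is clearly an extreme point of $\cQ_{d,k}$. We write $\partial_A=\prod_{i\in A}\partial_i$ and call $R\in\cQ_{d,k}$ \emph{regular} if it is $C^\infty$ on $(0,1)^d$ and $\partial_AR>0$ there whenever $|A|=k$. The independence copula $\Pi(u)=u_1\cdots u_d$ is regular.

\begin{theorem}\label{thm:main}
Let $2\le k<d$.
\begin{enumerate}
\item The indecomposable elements form a dense $G_\delta$ subset of $\cQ_{d,k}$. In particular, the extreme points of $\cQ_{d,k}$ are dense.
\item Let $R\in\cQ_{d,k}$ be regular and let $\eps>0$. Then
\[
R=\tfrac12(Q_++Q_-)
\]
for two indecomposable $Q_\pm\in\cQ_{d,k}$ that satisfy $\|Q_\pm-R\|<\eps$ and have the same $(d-1)$-variate margins as $R$.
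\end{enumerate}
For $k=1$ and for $k=d$, no element of $\cQ_{d,k}$ is indecomposable.
\end{theorem}

Indecomposability also excludes continuous mixtures. Suppose that $Q=\int F_t\,P(\mathrm dt)$ pointwise, where $P$ is a probability measure, $F_t\in\cK_{d,k}$ and $F_t(\one)=1$. For every measurable set $E$, the function $\int_EF_t\,P(\mathrm dt)$ is a summand of $Q$. If $Q$ is indecomposable, this summand equals $P(E)Q$. So for almost every $t$ we have $F_t=Q$ at all rational points, and then everywhere, because $F_t$ is monotone and $Q$ is continuous.

For $R=\Pi$, part (2) gives extreme points whose $(d-1)$-variate margins are independent and whose $k$-dimensional sections all have densities bounded by $2$. Extreme bivariate copulas, in contrast, are singular \cite{Lin}.

We say that a family $\cG$ of supermodular functions $\RR^d\to\RR$ \emph{generates the supermodular order} if the following holds. Whenever $\mu,\nu$ are finitely supported probability measures with the same univariate margins and $\int g\,\mathrm d\mu\le\int g\,\mathrm d\nu$ for all $g\in\cG$, the same inequality holds for every supermodular function. This is weaker than the usual requirement, which involves all distributions. The members of $\cG$ need not be continuous.

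\begin{theorem}\label{thm:generator}
Let $d\ge3$ and let $\cG$ generate the supermodular order. For every continuous supermodular $f\colon\RR^d\to\RR$, every compact $K\subset\RR^d$ and every $\eps>0$, there are $g\in\cG$, $c>0$ and an additive function $a$ such that
\[
|f-cg-a|<\eps\quad\text{on }K.
\]
\end{theorem}

A \emph{track} is a continuous nondecreasing map $\gamma\colon I\to I^d$ with $\gamma(0)=\zero$ and $\gamma(1)=\one$.

\begin{theorem}\label{thm:envelope}
Let $2\le k\le d$ and let $Q$ be a $d$-variate quasi-copula. The following statements are equivalent:
\begin{enumerate}
\item $Q$ is $k$-increasing.
\item For any tracks $\gamma_1,\dots,\gamma_{k-1}$ there is a copula $C$ such that $C\ge Q$ on $I^d$ and $C=Q$ at all points
\[
\gamma_1(t_1)\wedge\dots\wedge\gamma_{k-1}(t_{k-1}),\qquad t\in I^{k-1}.
\]
\end{enumerate}
In particular, every supermodular quasi-copula $Q$ satisfies
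\begin{equation}\label{eq:envelope}
Q(u)=\min\{C(u)\colon C\text{ a copula},\ C\ge Q\},\qquad u\in I^d,
\end{equation}
and the set of pointwise infima of nonempty subsets of $\cQ_{d,k}$ is the same for all $k=2,\dots,d$.
\end{theorem}

Examples~\ref{ex:inf} and \ref{ex:sup} in Section~\ref{sec:proofs} show that, for $d\ge3$, formula \eqref{eq:envelope} fails for general quasi-copulas and has no counterpart for suprema.

\begin{table}[h!]
\caption{The classes $\cQ_{d,k}$ for $d\ge3$.}\label{table}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
 & $k=1$ & $2\le k<d$ & $k=d$\\ \hline
indecomposable elements & none & dense $G_\delta$ & none\\ \hline
every element is an infimum of copulas & no & yes & yes\\ \hline
every element lies above some copula & no & no & yes\\ \hline
\end{tabular}
\end{table}

Finally we record a criterion for an individual $Q\in\cQ_{d,k}$ to be extreme. It adapts the argument of Douglas \cite{Dou} and Lindenstrauss \cite{Lin}, and for $k=d$ it is their criterion. A \emph{sheet} is a subset of $I^d$ on which the coordinates in a $k$-element set $A$ are free and the others have fixed rational values. On each sheet, $Q$ is the distribution function of a finite measure. These measures define a $\sigma$-finite measure $\mu_Q$ on the disjoint union of all sheets. For rational $u\in I^d$ and $|A|=k$, let $e_{A,u}$ be the indicator of $\{v\le u\}$ in the sheet through $u$ with free coordinates $A$.

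\begin{proposition}\label{prop:criterion}
Let $2\le k\le d$. Then $Q\in\cQ_{d,k}$ is an extreme point if and only if the following functions span a dense subspace of $L^1(\mu_Q)$: all differences $e_{A,u}-e_{A',u}$, and all $e_{A,u}$ for which at most one coordinate of $u$ differs from $1$.
\end{proposition}

\section{Towards the proofs of Theorems \ref{thm:main}--\ref{thm:envelope}}\label{sec:towards}

A summand of a regular quasi-copula takes, at each point, some fraction of each mixed derivative of order $k$. We make two small perturbations, both relative to a set of $k+1$ variables. After the first one, fractions that agree for all derivatives in these variables cannot depend on these variables (Lemmas~\ref{lem:twist} and \ref{lem:rigid}). The second one forces the fractions to agree approximately (Lemma~\ref{lem:lock}).

Up to and including Proposition~\ref{prop:dense} we assume $2\le k<d$. Let $\Sigma(Q)$ be the set of summands of $Q\in\cQ_{d,k}$. For $B\subseteq[d]$ with $|B|=k+1$ put
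\begin{align*}
\Delta_B(H,Q)&:=\sup\{|H(u)Q(v)-H(v)Q(u)|\colon u,v\in I^d,\ u_i=v_i\text{ for }i\notin B\},\\
D_B(Q)&:=\sup_{H\in\Sigma(Q)}\Delta_B(H,Q).
\end{align*}

\begin{lemma}\label{lem:usc}
The following statements hold:
\begin{enumerate}
\item If $Q_n\to Q$ in $\cQ_{d,k}$ and $H_n\in\Sigma(Q_n)$, then a subsequence of $(H_n)$ converges uniformly to an element of $\Sigma(Q)$.
\item The supremum defining $D_B$ is attained, and $D_B$ is upper semicontinuous on $\cQ_{d,k}$.
\item $Q$ is indecomposable if and only if $D_B(Q)=0$ for all $B$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $H\in\Sigma(Q)$, then $H$ and $Q-H$ are nonnegative and nondecreasing. So $0\le H\le Q$, and $H$ is $1$-Lipschitz in each variable. Since $\cK_{d,k}$ is closed, (1) follows from the Arzel\`a--Ascoli theorem. Statement (2) follows from (1) and the continuity of $\Delta_B$.

In (3) one implication is clear. Assume that all $D_B(Q)$ vanish, and let $H\in\Sigma(Q)$. If $Q(u)=0$, then $H(u)=0$. If $Q(u)>0$, raise the coordinates of $u$ to $1$ one at a time. The value of $Q$ stays positive and the ratio $H/Q$ does not change. Thus $H=H(\one)Q$.
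\end{proof}

Fix a regular $R\in\cQ_{d,k}$ and define
\[
\cX_0:=\big\{\varphi\in C_c^\infty((0,1)^d)\colon|\partial_A\varphi|<\partial_AR\text{ on }(0,1)^d\text{ whenever }|A|=k\big\}.
\]
For $\varphi\in\cX_0$ the functions $R\pm\varphi$ are $k$-increasing on $(0,1)^d$, and by continuity on $I^d$. They agree with $R$ on the boundary. By \eqref{eq:section} they are regular elements of $\cQ_{d,k}$. Let $\cX$ be the uniform closure of $\cX_0$. It is a complete metric space, $0\in\cX=-\cX$, and $R\pm\varphi\in\cQ_{d,k}$ for all $\varphi\in\cX$.

In the next three lemmas $B$ is fixed, and we label the variables so that $B=\{1,\dots,k+1\}$. We also fix $\delta\in(0,\frac12)$ and put $U=(\delta,1-\delta)^d$.

Let $Q$ be regular and $H\in\Sigma(Q)$. For $i\in B$ put
\[
p_i:=\partial_{B\setminus\{i\}}Q,\qquad h_i:=\partial_{B\setminus\{i\}}H,
\]
where derivatives are taken in the sense of distributions on $(0,1)^d$. The distributions $h_i$ and $p_i-h_i$ are limits of nonnegative difference quotients, so they are nonnegative measures. Their sum is the smooth positive function $p_i$. Hence
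\[
h_i=\lambda_ip_i\quad\text{with a measurable }\lambda_i\colon(0,1)^d\to[0,1].
\]
Since derivatives commute,
\begin{equation}\label{eq:curl}
\partial_ih_i=\partial_jh_j\quad\text{and}\quad\partial_ip_i=\partial_jp_j\qquad(i,j\in B).
\end{equation}
We measure the disagreement between the fractions $\lambda_i$ by
\[
m_Q(H):=\max_{i,j\in B}\int_U|\lambda_i-\lambda_j|.
\]
This is the supremum of the integrals $\int\zeta\,(h_i/p_i-h_j/p_j)$ over $i,j\in B$ and $\zeta\in C_c^\infty(U)$ with $|\zeta|\le1$. Integration by parts shows that each of them is continuous in $H$ for the uniform norm. So $m_Q$ is lower semicontinuous on $\Sigma(Q)$.

Since $k\ge2$, we have $\{1,2,3\}\subseteq B$. Define
\[
a:=\frac{p_3}{p_1},\qquad b:=\frac{p_3}{p_2},\qquad X:=\partial_1-a\,\partial_3,\qquad Y:=\partial_2-b\,\partial_3,\qquad J:=Ya-Xb .
\]
The commutators of these vector fields are
\begin{equation}\label{eq:brackets}
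[X,Y]=J\,\partial_3,\qquad[X,[X,Y]]=(XJ+J\,\partial_3a)\,\partial_3 .
\end{equation}
We call $Q$ \emph{twisted} if the functions $J$ and $XJ$ have no common zero in $U$.

\begin{lemma}\label{lem:twist}
The functions $\varphi\in\cX_0$ for which $R+\varphi$ is twisted are dense in $\cX$.
\end{lemma}

\begin{proof}
Let $\varphi\in\cX_0$, and let the $p_i$ belong to $R+\varphi$. Choose $\chi\in C_c^\infty((0,1)^d)$ with $\chi=1$ on $U$, and put
\[
\psi_N(u):=\frac{\eps}{N}\,\chi(u)\sin(Nu_1)\prod_{i\in B\setminus\{1,3\}}u_i,\qquad N\ge1.
\]
The operator $\partial_A$ contains $\partial_1$ at most once, so $\partial_A\psi_N=O(\eps)$ uniformly in $N$. The support of $\chi$ is compact. We can therefore fix $\eps>0$ such that $\varphi+\psi_N\in\cX_0$ for all $N$. Clearly $\|\psi_N\|\to0$.

On $U$ the function $\psi_N$ does not depend on $u_3$. Adding it leaves $p_1$ and $p_2$ unchanged there, and it adds $\eps\cos(Nu_1)$ to $p_3$. For $R+\varphi+\psi_N$ we thus have on $U$
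\[
a=\frac{p_3+\eps\cos(Nu_1)}{p_1},\qquad b=\frac{p_3+\eps\cos(Nu_1)}{p_2}.
\]
A fixed derivative of $a$ or $b$ that contains $\partial_1$ exactly $r$ times is $O(N^r)$ on $U$. From $J=\partial_2a-b\,\partial_3a-\partial_1b+a\,\partial_3b$ we obtain, uniformly on $U$,
\[
\frac JN=\frac{\eps\sin(Nu_1)}{p_2}+O\Big(\frac1N\Big),\qquad
\frac{XJ}{N^2}=\frac{\eps\cos(Nu_1)}{p_2}+O\Big(\frac1N\Big).
\]
Since $p_2$ is bounded on $U$, these functions have no common zero for large $N$.
\end{proof}

\begin{lemma}\label{lem:rigid}
Let $Q$ be regular and twisted. If $H\in\Sigma(Q)$ and $m_Q(H)=0$, then
\[
\Delta_B(H,Q)\le(2^{k+1}+4d)\,\delta .
\]
\end{lemma}

\begin{proof}
Almost everywhere on $U$, all $\lambda_i$ equal one function $\lambda$. We have $\partial_ih_i=p_i\,\partial_i\lambda+\lambda\,\partial_ip_i$, so \eqref{eq:curl} gives
\begin{equation}\label{eq:lambda}
p_i\,\partial_i\lambda=p_j\,\partial_j\lambda\qquad(i,j\in B)
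\end{equation}
as distributions on $U$. In particular $X\lambda=Y\lambda=0$, and so the commutators \eqref{eq:brackets} also annihilate $\lambda$. Hence $J\,\partial_3\lambda=0$ and $(XJ)\,\partial_3\lambda=0$. The smooth function $J^2+(XJ)^2$ has no zero in $U$, so $\partial_3\lambda=0$. By \eqref{eq:lambda}, $\partial_i\lambda=0$ for all $i\in B$. Therefore $\lambda(u)=\ell(u')$ almost everywhere on $U$, where $u'=(u_i)_{i\notin B}$ and $0\le\ell\le1$. If $d=k+1$, then $\ell$ is a constant.

Put $A=\{1,\dots,k\}$, so that $\partial_AH=\ell\,\partial_AQ$ on $U$. Fix side lengths $t_1,\dots,t_k>0$, and let $S_u$ be the $A$-box with these side lengths and lowest vertex $u$. Integration over the sides gives
\[
V_H(S_u)=\ell(u')\,V_Q(S_u)
\]
for almost every $u$ with $S_u\subset U$. The quotient $V_H(S_u)/V_Q(S_u)$ is continuous in $u$. So it depends only on $u'$, and it is the unique continuous version of $\ell$. In particular it does not depend on the side lengths. With this version of $\ell$, the identity holds for every $A$-box in $U$.

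Let $u\in U$. By continuity the identity also holds for the box $\prod_{i\in A}[\delta,u_i]\times\prod_{i\notin A}\{u_i\}$. Every vertex of this box other than $u$ has a coordinate equal to $\delta$, so $H$ and $\ell(u')Q$ take values in $[0,\delta]$ there. Consequently
\[
|H(u)-\ell(u')Q(u)|\le2^k\delta .
\]
For $u,v\in U$ with $u'=v'$ this yields $|H(u)Q(v)-H(v)Q(u)|\le2^{k+1}\delta$, and the same bound holds on $\overline U$. For arbitrary $u,v\in I^d$ with $u'=v'$, move each coordinate to the nearest point of $[\delta,1-\delta]$. Each of the four function values changes by at most $d\delta$, which proves the lemma.
\end{proof}

In the next lemma all $k+1$ derivatives $p_i$ are made nearly zero on a fine system of parallel slabs. The derivatives of a summand are then nearly zero there too, and \eqref{eq:curl} carries this information into the gaps between the slabs.

\begin{lemma}\label{lem:lock}
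Let $\varphi\in\cX_0$, $Q=R+\varphi$ and $0<\tau<\frac12$. There is a sequence $\varphi_n\in\cX_0$ converging uniformly to $\varphi$ with the following property. If $H_n\in\Sigma(R+\varphi_n)$ and a subsequence of $(H_n)$ converges uniformly to $H$, then $m_Q(H)\le7\tau$.
\end{lemma}

\begin{proof}
Choose $c_0,c_1>0$ such that
\[
c_0\le\partial_AQ\le c_1\quad\text{and}\quad\partial_AQ\le2\,\partial_AR-c_0\qquad\text{on }\overline U\text{ whenever }|A|=k.
\]
Let $\theta$ be a smooth $1$-periodic function of mean zero such that $-1\le\theta\le c_0/(2c_1)$ and $\theta=-1$ on some open interval. Let $\Theta$ be a periodic function whose $k$-th derivative is $\theta$.

Divide $\overline U$ into small congruent cubes $T$. To a cube with centre $z$ attach the vector $\xi\in\RR^d$ with $\xi_i=1/p_i(z)$ for $i\in B$ and $\xi_i=0$ for $i\notin B$. We take the cubes so small that
\begin{equation}\label{eq:frozen}
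|\xi_ip_i-1|\le\tau\quad\text{on }T\qquad(i\in B).
\end{equation}
Choose a smooth $\chi_T$ with values in $[0,1]$ and compact support in the interior of $T$, equal to $1$ on an open cube $T'$ of volume $|T'|\ge(1-\tau)|T|$. Define
\[
\psi_n(u):=\frac{1-2\tau}{n^k\prod_{i\in B}\xi_i}\;\chi_T(u)\,\Theta(n\,\xi\cdot u)\qquad(u\in T),
\]
and $\psi_n=0$ outside $\overline U$. Put $\varphi_n=\varphi+\psi_n$ and $Q_n=Q+\psi_n$. Then $\varphi_n\to\varphi$ uniformly.

\medskip
\noindent\textbf{Claim 1.} For large $n$ we have $\varphi_n\in\cX_0$, and
\begin{equation}\label{eq:holes}
\xi_i\,\partial_{B\setminus\{i\}}Q_n(u)\le4\tau\qquad\text{if }i\in B,\ u\in T'\text{ and }\theta(n\,\xi\cdot u)=-1 .
\end{equation}

\noindent\textit{Proof of Claim 1.}
Let $|A|=k$. If $A\not\subseteq B$, then $\partial_A\psi_n=O(1/n)$. If $A=B\setminus\{i\}$, then on $T$
\[
\xi_i\,\partial_A\psi_n=(1-2\tau)\,\chi_T\,\theta(n\,\xi\cdot u)+O(1/n).
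\]
In this case \eqref{eq:frozen} gives $\xi_i\,\partial_AQ_n\ge\tau-O(1/n)$, and $1/\xi_i\le c_1$ gives $\partial_A\psi_n\le c_0/2+O(1/n)$. In both cases $0<\partial_AQ_n<2\,\partial_AR$ for large $n$, which means that $\varphi_n\in\cX_0$. At the points named in \eqref{eq:holes}, the left side is at most $(1+\tau)-(1-2\tau)+O(1/n)$.\hfill$\blacksquare$

\medskip
We discard the finitely many $n$ for which Claim 1 fails. Let $H_n\in\Sigma(Q_n)$ converge to $H$ along a subsequence. Then $H\in\Sigma(Q)$.

\medskip
\noindent\textbf{Claim 2.} For $i,j\in B$ we have $|\xi_ih_i-\xi_jh_j|\le4\tau$ almost everywhere on $T'$.

\medskip
\noindent\textit{Proof of Claim 2.}
Put $h_{i,n}=\partial_{B\setminus\{i\}}H_n$ and $w_n=\xi_ih_{i,n}-\xi_jh_{j,n}$. Since $0\le h_{i,n}\le\partial_{B\setminus\{i\}}Q_n$, these functions are bounded on $T$ uniformly in $n$. Choose a smooth $1$-periodic $\rho\ge0$ of mean one that is supported in $\{\theta=-1\}$. Then $1-\rho$ has a periodic antiderivative $\sigma$.

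Let $\zeta\in C_c^\infty(T')$. Testing the identity $\partial_ih_{i,n}=\partial_jh_{j,n}$ against $\zeta(u)\,\sigma(n\,\xi\cdot u)/n$ gives
\[
\int\zeta(u)\,\big(1-\rho(n\,\xi\cdot u)\big)\,w_n(u)\,\mathrm du=O(1/n).
\]
By \eqref{eq:holes}, both $\xi_ih_{i,n}$ and $\xi_jh_{j,n}$ lie in $[0,4\tau]$ at almost every point where $\zeta(u)\rho(n\,\xi\cdot u)\ne0$. Hence
\[
\Big|\int\zeta\,w_n\Big|\le4\tau\int|\zeta(u)|\,\rho(n\,\xi\cdot u)\,\mathrm du+O(1/n).
\]
The right side tends to $4\tau\int|\zeta|$ by the Riemann--Lebesgue lemma. Along the subsequence, $w_n\to\xi_ih_i-\xi_jh_j$ in the sense of distributions. As $\zeta$ was arbitrary, the claim follows.\hfill$\blacksquare$

\medskip
By \eqref{eq:frozen}, $|\xi_ih_i-\lambda_i|\le\tau$ on $T$. So Claim 2 gives $|\lambda_i-\lambda_j|\le6\tau$ almost everywhere on the cubes $T'$. The rest of $U$ has measure at most $\tau$, and $|\lambda_i-\lambda_j|\le1$ there. Thus $m_Q(H)\le7\tau$.
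\end{proof}

We now combine the three lemmas.

\begin{proposition}\label{prop:dense}
For every $B\subseteq[d]$ with $|B|=k+1$ and every $\eta>0$, the set
\[
\{\varphi\in\cX\colon D_B(R+\varphi)<\eta\}
\]
is open and dense in $\cX$.
\end{proposition}

\begin{proof}
The set is open by Lemma~\ref{lem:usc}. Choose $\delta\in(0,\frac12)$ with $(2^{k+1}+4d)\delta<\eta$. By Lemma~\ref{lem:twist}, it suffices to approximate a function $\varphi\in\cX_0$ for which $Q=R+\varphi$ is twisted. The set
\[
Z:=\{H\in\Sigma(Q)\colon\Delta_B(H,Q)\ge\eta\}
\]
is compact. The lower semicontinuous function $m_Q$ is positive on $Z$ by Lemma~\ref{lem:rigid}. Hence there is $\tau\in(0,\frac12)$ such that $m_Q>7\tau$ on $Z$.

Let $(\varphi_n)$ be given by Lemma~\ref{lem:lock} for this $\tau$. Suppose that $D_B(R+\varphi_n)\ge\eta$ for infinitely many $n$. By Lemma~\ref{lem:usc}, summands attaining these values have a subsequence converging to some $H\in Z$. Lemma~\ref{lem:lock} gives $m_Q(H)\le7\tau$, a contradiction. So $D_B(R+\varphi_n)<\eta$ for all large $n$.
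\end{proof}

For Theorem~\ref{thm:envelope} we need the $k$-increasing property in a form that does not refer to the coordinate directions. The corresponding fact for $k$-monotone capacities is well known.

\begin{lemma}\label{lem:meets}
Let $1\le k\le d$ and $F\in\cK_{d,k}$. If $x_l^0\le x_l^1$ are points of $I^d$ for $l=1,\dots,k$, then
\[
\sum_{\omega\in\{0,1\}^k}(-1)^{k-\omega_1-\dots-\omega_k}\,F\big(x_1^{\omega_1}\wedge\dots\wedge x_k^{\omega_k}\big)\ge0 .
\]
\end{lemma}

\begin{proof}
The indicators of the boxes $[\zero,x]$ are linearly independent, as one sees by evaluating a linear relation at a maximal point $x$ occurring in it. So there is a linear functional $\Lambda$ on their span that maps the indicator of $[\zero,x]$ to $F(x)$. The sum in the lemma is the value of $\Lambda$ at the indicator of
\begin{equation}\label{eq:cells}
\bigcap_{l=1}^k\big([\zero,x_l^1]\setminus[\zero,x_l^0]\big).
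\end{equation}

Call a set $\prod_{i\in A}(a_i,b_i]\times\prod_{i\notin A}[0,c_i]$ a \emph{cell of rank} $|A|$. The value of $\Lambda$ at its indicator is the $F$-volume of an $A$-box, so it is nonnegative if $|A|\le k$. Split $[\zero,x_l^1]\setminus[\zero,x_l^0]$ according to the first coordinate in which a point exceeds $x_l^0$. This writes it as a disjoint union of cells of rank one. An intersection of $k$ such cells is empty or a cell of rank at most $k$. Hence \eqref{eq:cells} is a finite disjoint union of cells of rank at most $k$.
\end{proof}

\section{Proofs of Theorems \ref{thm:main}--\ref{thm:envelope} and Proposition \ref{prop:criterion}}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We begin with (2). Since $\cX=-\cX$, Proposition~\ref{prop:dense} also holds with $R-\varphi$ in place of $R+\varphi$. By Baire's theorem, the functions $\varphi\in\cX$ with
\[
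D_B(R+\varphi)=D_B(R-\varphi)=0\quad\text{for all }B
\]
are dense in $\cX$. As $0\in\cX$, one of them satisfies $\|\varphi\|<\eps$. By Lemma~\ref{lem:usc}, $Q_\pm=R\pm\varphi$ are indecomposable. They have the same $(d-1)$-variate margins as $R$, because $\varphi$ vanishes on the boundary of $I^d$.

For (1), Lemma~\ref{lem:usc} shows that the indecomposable elements form the $G_\delta$ set $\bigcap_B\bigcap_n\{D_B<1/n\}$. In view of (2), it remains to show that the regular elements are dense. Let $Q\in\cQ_{d,k}$, and let $P_n$ be its Bernstein polynomial of degree $n$ in each variable. Then $P_n\to Q$ uniformly, and $P_n$ is grounded with uniform margins. For $|A|=k$, the derivative $\partial_AP_n$ is a combination of $Q$-volumes of $A$-boxes with nonnegative weights. Hence $(1-\frac1n)P_n+\frac1n\Pi$ is regular and tends to $Q$.

Finally, if $k=1$, then $\min\{Q,\frac12\}$ is a summand of $Q$. If $k=d$, then $Q(\min\{u_1,\frac12\},u_2,\dots,u_d)$ is a summand, since it is the distribution function of a restriction of the measure of $Q$. In both cases the first margin is $\min\{u_1,\frac12\}$, so the summand is not a multiple of $Q$.
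\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generator}]
For a function $g$ on a compact box, let $g^\circ$ be obtained by subtracting the additive function that agrees with $g$ on the $d$ edges through the lowest vertex. The map $g\mapsto g^\circ$ is linear and continuous for pointwise convergence. If $g$ is supermodular, then $g^\circ$ is supermodular, nondecreasing and nonnegative, because each of its increments is at least the corresponding increment on one of these edges.

We first pass to quasi-copulas. Choose $r>0$ with $K\subseteq[-r,r]^d$, and on this box put $\tilde f(x)=f^\circ(x)+1+\sum_i(x_i+r)$. On $[-r-1,r]^d$ define
\[
F(x):=\tilde f\big(\max\{x_1,-r\},\dots,\max\{x_d,-r\}\big)\prod_{i=1}^d\min\{1,x_i+r+1\}.
\]
This is a product of nonnegative nondecreasing supermodular functions, so it is supermodular. It vanishes on the lower faces of the box, and on $K$ it differs from $f$ by an additive function. Put $\kappa=F(r,\dots,r)$. The normalized margins $\Phi_i(x_i)=F(r,\dots,x_i,\dots,r)/\kappa$ are increasing homeomorphisms of $[-r-1,r]$ onto $I$. In the coordinates $u_i=\Phi_i(x_i)$, the function $F/\kappa$ belongs to $\cQ_{d,2}$ by \eqref{eq:section}.

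We now regard the members of $\cG$ as functions on $I^d$ through these coordinates. They generate the supermodular order on $I^d$, since a supermodular function on a box extends to one on $\RR^d$ by composition with the projection onto the box. Put
\[
\cG_1:=\{g^\circ/g^\circ(\one)\colon g\in\cG,\ g^\circ(\one)>0\},
\]
and note that $g^\circ=0$ if $g^\circ(\one)=0$. It suffices to show that every element of $\cQ_{d,2}$ is a uniform limit of elements of $\cG_1$. By Theorem~\ref{thm:main}, it is enough to do so for an indecomposable $Q$.

Equip the space of all functions on $I^d$ with the topology of pointwise convergence. Its continuous linear functionals are the finitely supported signed measures. One that annihilates all additive functions is a nonnegative multiple of $\nu-\mu$, where $\mu$ and $\nu$ are finitely supported probability measures with equal margins. If it is nonnegative on $\cG$, it is therefore nonnegative at $Q$. By the Hahn--Banach theorem, $Q$ lies in the closed convex cone generated by $\cG$ and the additive functions. Since $Q^\circ=Q$ and $Q(\one)=1$, it follows that $Q$ lies in the closed convex hull $Z$ of $\cG_1$.

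The members of $Z$ are supermodular, take values in $[0,1]$ and equal $1$ at $\one$. In particular $Z$ is compact by Tychonoff's theorem. If $Q=\frac12(G+G')$ with $G,G'\in Z$, then $G$ and $G'$ are grounded because they are nonnegative. So $\frac12G$ is a summand of $Q$, and $G=Q$. Thus $Q$ is an extreme point of $Z$. Milman's theorem states that the extreme points of a compact closed convex hull of a set lie in the closure of that set. Hence $Q$ is in the pointwise closure of $\cG_1$.

For every $n$ there is therefore $G\in\cG_1$ with $|G-Q|<1/n$ on the grid $\{0,\frac1n,\dots,1\}^d$. As $G$ is nondecreasing and $Q$ is $1$-Lipschitz in each variable, $\|G-Q\|\le(d+1)/n$.
\end{proof}

In the next proof the coordinates are coupled comonotonically given an auxiliary random vector. This device is familiar from Fr\'echet bounds with overlapping margins \cite[Chapter~3]{Joe}.

\begin{proof}[Proof of Theorem~\ref{thm:envelope}]
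$(1)\Rightarrow(2)$. Write $\Gamma(t)=\gamma_1(t_1)\wedge\dots\wedge\gamma_{k-1}(t_{k-1})$. Assume first that every $\gamma_l$ is a \emph{staircase}, that is, $I$ splits into finitely many intervals on each of which at most one coordinate of $\gamma_l$ changes.

For $u\in I^d$, the function $t\mapsto Q(u\wedge\Gamma(t))$ is continuous and grounded on $I^{k-1}$. Apply Lemma~\ref{lem:meets} with one pair of points from each track. With $\zero\le u$ as the last pair, it shows that this function is the distribution function of a measure $\nu_u$ of total mass $Q(u)$. With $u\le v$ as the last pair, it gives
\begin{equation}\label{eq:monotone}
\nu_u\le\nu_v\quad\text{whenever }u\le v .
\end{equation}

Put $\nu=\nu_{\one}$. Let $z_i(s)$ be the point with $i$-th coordinate $s$ and all other coordinates $1$. By Lemma~\ref{lem:meets}, $(t,s)\mapsto Q(z_i(s)\wedge\Gamma(t))$ is the distribution function of a probability measure on $I^{k-1}\times I$. Its margins are $\nu$ and the uniform distribution. Let $F_i(s\mid t)$ be a regular conditional distribution function of the last variable, so that $F_i(s\mid\cdot)$ is a density of $\nu_{z_i(s)}$ with respect to $\nu$. Define
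\[
C(u):=\int\min_{i\in[d]}F_i(u_i\mid t)\,\nu(\mathrm dt).
\]
This is a mixture of distribution functions and has uniform margins, so it is a copula. Since $u\le z_i(u_i)$, \eqref{eq:monotone} shows that $\nu_u$ has a density that is at most $F_i(u_i\mid\cdot)$ for every $i$. Integration gives $Q(u)\le C(u)$.

Now let $u=\Gamma(t^*)$ and fix $l$. Split $(t_l^*,1]$ into finitely many intervals $(\alpha,\beta]$ on each of which all coordinates of $\gamma_l$ except one, say the $i$-th, are constant. Since $u_i\le\gamma_l(\alpha)_i$, we have
\[
z_i(u_i)\wedge\gamma_l(\beta)=z_i(u_i)\wedge\gamma_l(\alpha).
\]
So the slab $\{\alpha<t_l\le\beta\}$ has $\nu_{z_i(u_i)}$-measure zero, and $F_i(u_i\mid t)=0$ for $\nu$-almost every $t$ in it. As $l$ varies, these slabs cover the complement of $\{t\le t^*\}$. Hence
\[
C(u)\le\nu(\{t\le t^*\})=Q(u).
\]

For general tracks, choose staircases that agree with them at the multiples of $1/n$. The corresponding maps $\Gamma_n$ converge uniformly to $\Gamma$, and a subsequence of the corresponding copulas $C_n$ converges uniformly to a copula $C$. The relations $C_n\ge Q$ and $C_n\circ\Gamma_n=Q\circ\Gamma_n$ pass to the limit.

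$(2)\Rightarrow(1)$. Let $S$ be an $A$-box, say with $A=\{1,\dots,k\}$. For $E\subseteq A$, let $x_E$ be the vertex that takes the lower endpoint exactly in the coordinates from $E$. Then $x_E\wedge x_{E'}=x_{E\cup E'}$. For $l=1,\dots,k-1$ choose a track $\gamma_l$ through the points
\[
x_{\{l,k\}}\le x_{\{l\}}\le x_\emptyset .
\]
Every vertex other than $x_{\{k\}}$ is then of the form $\Gamma(t)$, and $x_{\{k\}}$ enters the volume with a negative sign. For the copula $C$ given by (2),
\[
V_Q(S)=V_C(S)+C(x_{\{k\}})-Q(x_{\{k\}})\ge0 .
\]

Every point of $I^d$ lies on a track, so the case $k=2$ gives \eqref{eq:envelope}. The last assertion follows from \eqref{eq:envelope} and the inclusions $\cQ_{d,d}\subseteq\cQ_{d,k}\subseteq\cQ_{d,2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:criterion}]
The span fails to be dense if and only if some nonzero $g\in L^\infty(\mu_Q)$ with $|g|\le1$ annihilates all the listed functions.

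Suppose that $Q\pm G\in\cQ_{d,k}$ and $G\ne0$. On each sheet, the measures of $Q+G$ and $Q-G$ add up to $2\mu_Q$. So they equal $(1\pm g)\mu_Q$ with $|g|\le1$, and
\begin{equation}\label{eq:G}
G(u)=\int g\,e_{A,u}\,\mathrm d\mu_Q
\end{equation}
for all rational $u$ and all $A$. Since $G$ is continuous and nonzero, $g\ne0$. Since the margins of $G$ vanish, \eqref{eq:G} shows that $g$ annihilates the listed functions.

Conversely, given such a $g$, formula \eqref{eq:G} defines $G$ at the rational points, independently of $A$. On these points $Q\pm G$ are grounded and $k$-increasing with uniform margins. As in \eqref{eq:section} they are Lipschitz, so they extend to elements of $\cQ_{d,k}$. A finite signed measure on a sheet is determined by its values on rational orthants, so $G\ne0$. Thus $Q$ is not extreme.
\end{proof}

The following two examples complete Table~\ref{table}. We write $s_+=\max\{s,0\}$.

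\begin{example}\label{ex:inf}
Let $d\ge3$, $x=(\frac12,\frac12,1,1,\dots,1)$ and $y=(\frac12,1,\frac12,1,\dots,1)$. The function
\[
Q(u)=\max\Big\{0,\ 1-\sum_i(1-u_i),\ \tfrac12-\sum_i(x_i-u_i)_+,\ \tfrac12-\sum_i(y_i-u_i)_+\Big\}
\]
is a quasi-copula with $Q(x)=Q(y)=\frac12$ and $Q(x\wedge y)=0$. Under any copula $C\ge Q$, the events $\{u_i\le\frac12\}$, $i=1,2,3$, coincide almost surely. So $C(x\wedge y)=\frac12$, and $Q$ is not an infimum of copulas.
\end{example}

\begin{example}\label{ex:sup}
Let $2\le k<d$, $\alpha(s)=\min\{ks,1\}$ and $\beta(s)=(ks-1)_+/(k-1)$. Put
\[
Q(u)=\frac1k\sum_{i=1}^d\alpha(u_i)\prod_{j\ne i}\beta(u_j)-\frac{d-k}{k}\prod_{j=1}^d\beta(u_j).
\]
Its values on $\{\frac1k,1\}^d$ are the numbers $q_i$ of \cite[Theorem~1]{OVZ} for $i_0=d-1$. It is grounded and has uniform margins. For $|A|=k$ we can write
\[
kQ(u)=\sum_{i\in A}\alpha(u_i)\prod_{j\ne i}\beta(u_j)+\sum_{i\notin A}(\alpha-\beta)(u_i)\prod_{j\ne i}\beta(u_j).
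\]
All factors are nonnegative, and those in the variables from $A$ are nondecreasing. Hence $Q\in\cQ_{d,k}$.

The function $Q$ vanishes whenever two coordinates are at most $\frac1k$. If some element of $\cQ_{d,k+1}$ lay below $Q$, its margin in the first $k+1$ variables would be a copula. Under this copula, the $k+1$ events $\{u_i\le\frac1k\}$ would be almost surely disjoint, although each has probability $\frac1k$. So no $(k+1)$-increasing quasi-copula, and in particular no copula, lies below $Q$.
\end{example}

\section{Concluding remarks and future research}\label{sec:concluding}

We examined two ways of representing $k$-increasing quasi-copulas for $2\le k<d$. Each of them is the exact lower bound of a set of copulas, which gives it a statistical meaning. On the other hand, a typical one admits no nontrivial mixture representation, so the short list of generators behind the symmetric problem in \cite{OVZ} has no analogue for the full class.

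Theorem~\ref{thm:main} also clarifies the link between extreme points and maximal volumes suggested in \cite[Section~5]{OVZ}. The volume of a fixed box is a continuous linear functional, so the maximal volumes are attained at some extreme points. An extreme point need not attain the maximal negative volume, however. There are extreme points within any distance $\eps$ of $\Pi$, and all their box volumes exceed $-2^d\eps$.

Several questions remain. Proposition~\ref{prop:criterion} is a functional-analytic criterion, and we do not have a geometric description of the extreme points. Our indecomposable quasi-copulas come from a category argument, and an explicit one would be of interest. We do not know whether such a quasi-copula can be smooth, induce a signed measure, or attain the maximal negative volume. Finally, Theorem~\ref{thm:envelope} shows that the infima of copulas are exactly the infima of supermodular quasi-copulas. It may therefore be possible to describe them by a manageable system of inequalities derived from two-dimensional boxes alone.

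\begin{thebibliography}{99}

\bibitem{ANS} C. Alsina, R. B. Nelsen, B. Schweizer, On the characterization of a class of binary operations on distribution functions, \emph{Statist. Probab. Lett.} \textbf{17} (1993), 85--89.

\bibitem{Ans} J. Ansari, Couplings with prescribed maxima: A short proof of the quasi-copula characterization, arXiv:2610.30642 (2026).

\bibitem{AB} J. J. Arias-Garc\'ia, B. De Baets, On the lattice structure of the set of supermodular quasi-copulas, \emph{Fuzzy Sets and Systems} \textbf{354} (2019), 74--83.

\bibitem{AMB} J. J. Arias-Garc\'ia, R. Mesiar, B. De Baets, The unwalked path between quasi-copulas and copulas: Stepping stones in higher dimensions, \emph{Internat. J. Approx. Reason.} \textbf{80} (2017), 89--99.

\bibitem{Bro} E. M. Bronshtein, Extremal convex functions, \emph{Siberian Math. J.} \textbf{19} (1978), 6--12.

\bibitem{Chow} W.-L. Chow, \"Uber Systeme von linearen partiellen Differentialgleichungen erster Ordnung, \emph{Math. Ann.} \textbf{117} (1939), 98--105.

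\bibitem{CT} I. Cuculescu, R. Theodorescu, Copulas: diagonals, tracks, \emph{Rev. Roumaine Math. Pures Appl.} \textbf{46} (2001), 731--742.

\bibitem{DM} B. Dacorogna, P. Marcellini, \emph{Implicit Partial Differential Equations}, Birkh\"auser, 1999.

\bibitem{Dou} R. G. Douglas, On extremal measures and subspace density, \emph{Michigan Math. J.} \textbf{11} (1964), 243--246.

\bibitem{DS} F. Durante, C. Sempi, \emph{Principles of Copula Theory}, CRC Press, 2015.

\bibitem{FNU} J. Fern\'andez-S\'anchez, R. B. Nelsen, M. \'Ubeda-Flores, Multivariate copulas, quasi-copulas and lattices, \emph{Statist. Probab. Lett.} \textbf{81} (2011), 1365--1369.

\bibitem{GQRS} C. Genest, J. J. Quesada Molina, J. A. Rodr\'iguez Lallena, C. Sempi, A characterization of quasi-copulas, \emph{J. Multivariate Anal.} \textbf{69} (1999), 193--205.

\bibitem{Joe} H. Joe, \emph{Multivariate Models and Dependence Concepts}, Chapman \& Hall, 1997.

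\bibitem{Joh} S. Johansen, The extremal convex functions, \emph{Math. Scand.} \textbf{34} (1974), 61--68.

\bibitem{Lin} J. Lindenstrauss, A remark on extreme doubly stochastic measures, \emph{Amer. Math. Monthly} \textbf{72} (1965), 379--382.

\bibitem{MS} A. M\"uller, M. Scarsini, Some remarks on the supermodular order, \emph{J. Multivariate Anal.} \textbf{73} (2000), 107--119.

\bibitem{NU} R. B. Nelsen, M. \'Ubeda-Flores, The lattice-theoretic structure of sets of bivariate copulas and quasi-copulas, \emph{C. R. Math. Acad. Sci. Paris} \textbf{341} (2005), 583--586.

\bibitem{Ngu} H. Q. Nguyen, Semimodular functions and combinatorial geometries, \emph{Trans. Amer. Math. Soc.} \textbf{238} (1978), 355--383.

\bibitem{OS22} M. Omladi\v c, N. Stopar, Dedekind--MacNeille completion of multivariate copulas via ALGEN method, \emph{Fuzzy Sets and Systems} \textbf{441} (2022), 321--334.

\bibitem{OS24} M. Omladi\v c, N. Stopar, Freedom in constructing quasi-copulas vs.\ copulas, arXiv:2407.15393 (2024).

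\bibitem{OVZ} M. Omladi\v c, M. Vuk, A. Zalar, Maximal signed volume for (multivariate) supermodular quasi-copulas, arXiv preprint, December 2025.

\bibitem{Sha} L. S. Shapley, Cores of convex games, \emph{Internat. J. Game Theory} \textbf{1} (1971), 11--26.

\bibitem{Sklar} A. Sklar, Fonctions de r\'epartition \`a $n$ dimensions et leurs marges, \emph{Publ. Inst. Statist. Univ. Paris} \textbf{8} (1959), 229--231.

\bibitem{Tar} L. Tartar, Compensated compactness and applications to partial differential equations, in: \emph{Nonlinear Analysis and Mechanics: Heriot-Watt Symposium IV}, Pitman, 1979, 136--212.

\bibitem{Tch} A. H. Tchen, Inequalities for distributions with given marginals, \emph{Ann. Probab.} \textbf{8} (1980), 814--827.

\end{thebibliography}

\end{document}
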